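# Sharp Bounds for the Distance to Vicinity Ghost Samples in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their analysis of vicinal risk minimization (VRM), Zhang, Hsieh and Tao (2018) pair a sample with a ghost sample through the matching of least total Euclidean length, and need every point to be close to its partner. We determine how close the partners are in dimension two. For two uniform samples of size $N$ on the flat torus, the longest edge of this matching has length
$$N^{-1/2}\exp\Big(\Theta\big(\sqrt{\log N\,\log\log N}\big)\Big)$$
with probability tending to one. The lower bound also holds in the unit square. Thus the tail bound stated for vicinity ghost samples cannot be repaired by logarithmic factors, although a matching that loses only a factor $(\log N)^{3/4}$ exists. Both bounds follow from a regularity theory for the Kantorovich potential near an almost tight segment.

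**Keywords:** vicinal risk minimization, ghost sample, optimal matching, longest edge, Kantorovich potential

## 1. Introduction

Let $\mathbf z_1,\dots,\mathbf z_N$ be an i.i.d. sample from a distribution on $\mathcal Z\subset\mathbb R^K$, and let $\mathbf z'_1,\dots,\mathbf z'_N$ be an independent copy. The VRM principle (Vapnik, 1999) replaces each loss $f(\mathbf z_n)$ by an average $\phi(f,\mathbf z_n)$ over a vicinity of $\mathbf z_n$. Symmetrization then leads to the sum $\sum_n\big(f(\mathbf z'_{\pi(n)})-\phi(f,\mathbf z_n)\big)$, in which the permutation $\pi$ may be chosen freely.

### 1.1 Vicinity Ghost Samples

Zhang, Hsieh and Tao (2018) choose
$$\pi_*=\arg\min_\pi\sum_{n=1}^N\|\mathbf z'_{\pi(n)}-\mathbf z_n\|_2$$
and call $\mathbf z'_{\pi_*(n)}$ the *vicinity ghost* of $\mathbf z_n$. Let $d_{\widehat F}$ be the Euclidean distance after each coordinate has been transformed by its empirical distribution function. Their Theorem 4 states that
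$$\mathbb P\Big\{\max_n d_{\widehat F}(\mathbf z_n,\mathbf z'_{\pi_*(n)})>\xi\Big\}\le c\,e^{-N\xi^2/(2K)}.\tag{1}$$
This estimate enters their distribution-free generalization bound.

For the uniform distribution on the square, the average edge has length of order $\sqrt{\log N/N}$ (Ajtai, Komlós and Tusnády, 1984). So (1) needs at least a logarithmic correction. To find the right correction, we study
$$L_N:=\sqrt N\,\max_n\|\mathbf z'_{\pi_*(n)}-\mathbf z_n\|_2$$
for uniform samples in the unit square, and on the unit flat torus with its geodesic distance.

### 1.2 Longest Edges of Optimal Matchings

Leighton and Shor (1989) showed that the smallest achievable longest edge has order $N^{-1/2}(\log N)^{3/4}$. To our knowledge, this gives the best previous lower bound on $L_N$.

Upper bounds are known for strictly convex costs. See Goldman, Huesmann and Otto (2018) and Ambrosio, Glaudo and Trevisan (2019) for the quadratic cost, and D'Achille, Mattesini and Trevisan (2026) for powers $p>1$ in dimension at least three. There, a long edge forces nearby edges to be long. This fails for the linear cost, because a short edge can run parallel to a long one.

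For the linear cost in the plane, Armegioiu, Goldman, Grotto and Trevisan (2026) determined the leading constant of the total length on the torus. Holroyd, Janson and Wästlund (2020) studied the corresponding infinite matchings, mainly on the line. These results do not control the longest edge, and we know of no earlier proof that $L_N=N^{o(1)}$.

### 1.3 Overview of Main Results

Put $T=\log N$. We prove that $\log L_N\ge c\sqrt{T\log T}$ with high probability, in the square and on the torus (Theorem 12). On the torus we prove a matching upper bound with a tail estimate (Theorem 13).

The order has a heuristic explanation. A long edge appears where the slope of the Kantorovich potential is $1-\epsilon$ with $\epsilon$ very small. A fluctuation of $w_t$ standard deviations in a suitable ellipse containing $e^{t}$ points changes $\log\epsilon$ by about $w_t/\sqrt t$. There are $e^T$ locations, so one can afford $\sum_t w_t^2\approx T$. Under this constraint, the maximum of $\sum_t w_t/\sqrt t$ has order $\sqrt{T\log T}$.

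The proof needs a comparison principle that is accurate at this level. We obtain it from an affine symmetry that emerges as $\epsilon\to0$. Several tools come from elliptic theory:

- improvement of regularity through homogenization (Avellaneda and Lin, 1987);
- obstacle problems in random media (Caffarelli, Souganidis and Wang, 2005);
- doubling of variables (Ishii and Lions, 1990);
- the planar proof of Harnack's inequality (Serrin, 1956);
- Lipschitz truncation (Acerbi and Fusco, 1984).

The idea of extending an almost tight segment was suggested by the light segments of Bartnik and Simon (1982).

Section 2 introduces potentials and frames, and Section 3 develops the comparison principle. Section 4 presents the bounds on $L_N$, and Section 5 concludes. Appendix A collects auxiliary inequalities, and Appendix B contains the proofs.

## 2. Potentials and Frames

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. Dilate the domain to have area $N$. Color the sample red and the ghosts blue, and put
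$$\mu(f)=\sum_{\rm red}f-\sum_{\rm blue}f.$$
On the torus, we lift everything periodically to the plane. In the *Poisson model*, the two colors are independent Poisson processes of intensity one.

**Definition 1 (Potential).** A *potential* is a 1-Lipschitz function $u$ maximizing $\mu(u)$. The *deficit* of a pair of locations $(x,y)$ is $1-(u(x)-u(y))/|x-y|$. Its *gain* at level $\epsilon$ is
$$G_\epsilon(x,y)=u(x)-u(y)-(1-\epsilon)|x-y|.$$

By Kantorovich duality, every edge of an optimal matching, with its red end first, has deficit zero. If a segment is cut into equal parts, one part has deficit at most that of the whole. We call this *subdivision*.

**Definition 2 (Frame).** A *frame* consists of a unit vector $e$ and a number $0<\epsilon\le1/10$. With $\lambda=(4\epsilon)^{-1/4}$, it defines coordinates $z$ and a function $v$ by
$$x=\lambda z_1e+\lambda^{-1}z_2e^\perp,\qquad u(x)=(1-\epsilon)\,e\cdot x+\epsilon\lambda\,v(z).$$

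These coordinates preserve area. Put $d(q)=1-q_1-q_2^2/8$. The condition $|\nabla u|\le1$ becomes
$$\nabla v\in K_\epsilon:=\{q:\ d(q)\ge\epsilon(1-q_1)^2/2\}.$$
The set $K_\epsilon$ is convex and contains the disc $|q|\le1/2$. We also use it for $\epsilon=0$. A locally Lipschitz function with gradient in $K_\epsilon$ almost everywhere is *admissible*. Maxima and minima of admissible functions are admissible.

Suppose $x,y$ have coordinates $z,z'$, and $\Delta=z-z'$ has $\Delta_1>0$. Then, for admissible $v$,
$$v(z)-v(z')\le\Delta_1+2\Delta_2^2/\Delta_1,\tag{2}$$
$$0\le v(z)-v(z')-\frac{G_\epsilon(x,y)}{\epsilon\lambda}\le2\Delta_2^2/\Delta_1.\tag{3}$$
The right side of (2) is the support function of $K_0$. Inequality (3) follows from $\sqrt{a^2+b^2}\le a+b^2/(2a)$.

In the planar Poisson model, define
$$A_\epsilon(q,h)=\sup_v\ \mathbb E\,\mu\big(v\mathbf 1_{[0,1)^2}\big).$$
Here $v$ ranges over random functions, jointly stationary with the points, such that $|v|\le h$ and $q\cdot z+v$ is admissible. Put $a(h)=A_0(0,h)$ and $H=d^{3/4}$.

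**Theorem 3.** For large $h$, small $\epsilon$ and $|q|\le1/4$,
$$c\sqrt{\log h}\le a(h)\le C\sqrt{\log h},\qquad A_\epsilon(q,h)=\big(1+O(\epsilon^{1/72})\big)\,H(q)\,a\big(h/H(q)\big).$$

Since $D^2H(0)=-\frac3{16}I$, this suggests that a potential which is nearly flat in a frame is nearly harmonic there. The error will be measured by
$$\kappa(h):=\log\big(a(4h)/a(h/4)\big)\ge0.$$

## 3. Regular Probes

We fix absolute constants in the following order.

1. The number $\delta\le10^{-4}$ is given by Lemma 16.
2. The number $C_0\ge4$ is such that the derivatives of orders one to three of $\psi(\zeta)-\delta|\zeta|^2/2$ have norm at most $C_0/2$ on $|\zeta|\le3/2$, whenever $\psi$ is harmonic and $|\psi|\le1$ on $|\zeta|<2$.
3. The number $q_0$ is small, and $s_1=q_0/(2C_0)$.
4. The number $C_1$ is large, $\gamma$ is the reciprocal of a large integer, and $\beta$ is small.

The requirements on them appear in Appendices B.3 and B.4.

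**Definition 4 (Cells and Probes).** A *cell* $B$ is a frame together with a closed disc $|z-z_0|\le r$ in its coordinates. We write $kB$ for the concentric dilate and $\zeta=(z-z_0)/r$. We require that $3B$ lie in the square, or project injectively to the torus. A *probe* is a triple $(B,q,s)$, and $s$ is its *slope*. The parameter ranges are
$$N^{-2}\le\epsilon\le2T^{-1/10},\quad \tfrac12\sqrt T\le\log r\le T,\quad |q|\le2q_0,\quad T^{-2}\le s\le s_1.$$

To count probes, we restrict $\log\epsilon$, $\log r$, $\log s$, the coordinates of $q$ and $z_0/r$, and $\arg(e)/\sqrt\epsilon$ to multiples of $T^{-3}$. Parameters are always rounded in this way. Rounding changes relative positions and heights in a cell by $O(T^{-3}r)=o(sr)$, and the estimates below leave room for this.

Let $\Theta_B$ be the $3\times3$ matrix of the affine map $\zeta\mapsto x$, and set
$$\operatorname{dist}(B,B')=\log\max\big(\|\Theta_B^{-1}\Theta_{B'}\|,\|\Theta_{B'}^{-1}\Theta_B\|\big).$$
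This satisfies the triangle inequality. Within distance $D$ of a cell, $r$ and $\epsilon$ vary by factors $e^{O(D)}$, the axis turns by at most $e^{O(D)}\sqrt\epsilon$ up to a constant, and the center has $|\zeta|\le e^D$. Therefore
$$\text{at most }T^Ce^{CD}\text{ probes lie within distance }D\text{ of a cell.}\tag{4}$$

### 3.1 Barriers and Flatness

Let $\mathcal H(B)$ be the set of harmonic functions $\psi$ on $2B$ with $|\psi|\le1$. A continuous function $f$ on $B$ is *$\eta$-harmonic* if
$$\max_S(\pm f-\psi)\le\max_{\partial S}(\pm f-\psi)+\eta$$
for all compact $S\subset B$ and all $\psi\in\mathcal H(B)$. Functions vanishing on $\partial B$ are extended by zero.

**Definition 5 (Regular Probe).** An admissible $W$ on $B$ is an *upper barrier* if $\mu(g)<0$ whenever $g\ge0$, $g\not\equiv0$, $g|_{\partial B}=0$ and $W+g$ is admissible. A *lower barrier* is defined with $\mu(g)>0$ and $W-g$. The probe $(B,q,s)$ is *regular* if, for every $\psi\in\mathcal H(B)$, barriers of both kinds exist within uniform distance $\delta sr$ of $q\cdot z+sr\psi$.

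Let $v$ represent a potential, and suppose $v\le W$ on $\partial S$ for an upper barrier $W$. The function $g=(v-W)_+\mathbf 1_S$ has $\mu(g)\ge0$ by optimality of $v$, so $g=0$. The same argument applies to lower barriers. Hence
$$(v-q\cdot z)/(sr)\text{ is }2\delta\text{-harmonic on }B\text{ if }(B,q,s)\text{ is regular.}\tag{5}$$

**Lemma 6.** There is $\eta_0>0$ with the following property. Let $(x_0,y_0)$ have length $\ell$ and direction $e=(x_0-y_0)/\ell$. In the frame $(e,\epsilon)$, let $B^+,B^-$ be the cells of radius $q_0\ell/(40\lambda)$ centered at $x_0,y_0$. Suppose that $1/T\le\eta\le\eta_0$ and
$$G_\epsilon(x,y)\le G_\epsilon(x_0,y_0)+\eta\epsilon\ell\qquad(x\in B^+,\ y\in B^-).$$
Then one of the following holds.

(i) Some probe within distance $C$ of $B^+$, with $|q|\le q_0/2$ and $\eta\le s\le C\eta$, is not regular.

(ii) On a cell centered at $x_0$ with radius $r=c\ell/\lambda$, we have $|v-\Lambda_0|\le C\eta r$, where $\Lambda_0$ is an affine function of $z_2$ alone with slope at most $q_0/2$ in absolute value.

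Thus the potential is flat near a pair whose gain cannot be improved much, unless a nearby probe is irregular.

### 3.2 Statistics that Certify Regularity

Fix a finite $\gamma$-dense set of invertible matrices among the symmetric matrices of norm at most $C_0$. Let it contain $2I$ and be closed under negation. A *bracket* is a pair $0\le f^-\le f^+\le1$ of functions of $\zeta$ with values in $\gamma\mathbb Z$. Both are constant on the squares of the grid $\gamma\mathbb Z^2$ and vanish on those missing the unit disc.

**Definition 7 (Statistics).** For a probe $(B,q,s)$, a matrix $\mathbf A$ from this set, and a bracket, let $P=q\cdot z+\frac12sr\,\zeta^{\mathsf T}\mathbf A\zeta$ and
$$Z^\pm=\inf_w\ \sup_g\ \pm\mu(g).$$
Here $w$ is admissible on $B$ with $|w-P|\le\gamma sr$. The function $g$ has the form $(\pm(v-w))_+/(sr)$ with $v$ admissible, vanishes on $\partial B$, and satisfies $f^-\le g\le f^+$. Statistics identically equal to $-\infty$ are discarded.

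There are two further statistics: the number of red points in $Q^+$, and the number of blue points in $Q^-$. In the variable $\zeta$, these are the squares of side $1/10$ centered at $(0,0)$ and $(-9/10,0)$.

A probe has a bounded number of statistics. Adding a point changes each by at most one, and only points of $B$ matter. Adding a constant to $P$ changes nothing. Expectations of statistics always refer to the Poisson model.

**Proposition 8.** Put $h=\beta^4sr$, and suppose that
$$\kappa(h)+\epsilon^{1/72}\le\beta^6s^2.\tag{6}$$
Then, with $C$ depending only on $C_0$,
$$\mathbb EZ^\pm\le a(h)\,sr\Big[\big(\pm\tfrac3{16}\operatorname{tr}\mathbf A+Cq_0\big)\int f^-d\zeta+C\int(f^+-f^-)\,d\zeta+\gamma\Big].$$

**Definition 9 (Bad Probe).** A probe *fails* if (6) is false or some statistic exceeds its mean by at least $\gamma sr\sqrt{\log r}$. The probe $(B,q,s)$ is *bad* if, for some integer *depth* $m\ge1$, there is a failing probe $(B',q',s')$ in the same frame with
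$$\operatorname{dist}(B,B')\le C_1m,\qquad s'\ge2^ms/C_1.$$
A probe is *standard* if $|q|\le q_0/2$, $s\ge\max(1/T,\epsilon^{1/200})$ and $\log r\ge\sqrt T$.

A failing probe is bad, and every depth is $O(\log T)$.

**Proposition 10.** A standard probe that is not bad is regular. It stays regular when points are added, provided that every cell of radius $r'\in[T^{-C}r,r]$ receives at most $c\,sr'\sqrt{\log r}$ new points.

Bad probes do occur. The next theorem bounds their total effect along any route through the scales.

**Theorem 11.** Fix a constant $A$, numbers $\sqrt T\le k_0\le k_1\le T$ and $y\ge k_1$, and a square of side $e^{k_1}$. A *chain* is a sequence of standard probes $(B_i,q_i,s_i)$ centered in this square such that:

- the integers $\lfloor\log r_i\rfloor$ are distinct and lie in $[k_0,k_1]$;
- $\epsilon_i\ge e^{-2k_1}$ and $\sum_i\operatorname{dist}(B_i,B_{i+1})\le Ak_1$.

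In the Poisson model, with probability at least $1-e^{-y}$, every chain of bad probes satisfies
$$\sum_is_i\le C_A\Big(\sqrt{k_1\log T}+\sqrt{y\log(ek_1/k_0)}\Big).$$

## 4. Main Results

### 4.1 Bounds for the Longest Edge

**Theorem 12.** There is $c>0$ such that, in the unit square and on the flat torus,
$$\mathbb P\Big\{L_N\ge\exp\big(c\sqrt{\log N\,\log\log N}\big)\Big\}\longrightarrow1.$$

Hence the longest edge of the shortest matching exceeds the smallest achievable longest edge by more than any power of $\log N$.

**Theorem 13.** There are $c,C>0$ such that, on the flat torus, for large $N$ and $C\sqrt{\log N\log\log N}\le t\le\log N$,
$$\mathbb P\{L_N>e^t\}\le\exp\Big(-\frac{c\,t^2}{\log(e\log N/t)}\Big).$$

Together, the two theorems give $\log L_N=\Theta(\sqrt{\log N\log\log N})$ with high probability on the torus. Theorem 13 also shows that an edge of fixed length $\xi>0$ in the unit torus has probability at most $e^{-c\log^2N}$ for large $N$.

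### 4.2 Analysis of the Empirical CDF Distance

**Corollary 14.** For the uniform distribution on $[0,1]^2$, the probability in (1) tends to one at
$$\xi=N^{-1/2}\exp\big(c\sqrt{\log N\log\log N}\big).$$
In particular, it admits no bound $N^{b_1}\exp(-b_2(N\xi^2)^{b_3})$ with constants $b_1,b_2,b_3>0$.

**Proof.** By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability $d_{\widehat F}$ differs from the Euclidean distance by at most $N^{-1/2}\log N$, uniformly. Apply Theorem 12 and decrease $c$. At this $\xi$, each proposed bound tends to zero. ∎

## 5. Conclusion

We determined the largest distance from a planar uniform sample to its vicinity ghosts on the torus, up to constants in the exponent. The loss comes from minimizing total length. The symmetrized VRM sum does not depend on the permutation, so an analysis that needs uniformly close ghosts can use the minimax matching instead.

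Our upper bound is proved only on the torus. Extending it to the square would require barriers at the boundary. We also leave open whether $\log L_N/\sqrt{\log N\log\log N}$ converges.

## Appendix A. Useful Inequalities

### A.1 Inequalities for Poisson Processes

**Lemma 15.** The following hold in the Poisson model.

(i) Let $S$ be a square of large side $h$. The supremum of $\mu(f\mathbf 1_S)$ over 1-Lipschitz $f$ vanishing at the center of $S$ has expectation of order $h^2\sqrt{\log h}$.

(ii) Let $F$ depend on the points in a bounded set. If adding a point at $x$ changes $F$ by at most $b(x)\le1$, then $\log\mathbb Ee^{F-\mathbb EF}\le2\int b^2$.

(iii) For bounded integrable $k$, we have $\|\mu(k)\|_{L^8(\mathbb P)}\le C(\|k\|_2+\|k\|_\infty)$.

Part (i) is the dual form of the theorem of Ajtai, Komlós and Tusnády (1984). Fixing both counts at $\lfloor h^2\rfloor$ changes the expectation by $O(h^2)$. Part (ii) follows by Herbst's argument from the modified logarithmic Sobolev inequality of Wu (2000). Part (iii) follows by expanding the eighth moment in cumulants.

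### A.2 A Harnack Inequality

**Lemma 16.** There are $0<\delta\le10^{-4}$ and $0<c_H\le1/2$ with the following property. If $f\ge0$ is $10\delta$-harmonic on a disc $B$ and $f\ge1/2$ somewhere in $\frac1{20}B$, then $f\ge c_H$ throughout $\frac1{20}B$.

**Proof.** Put the origin at the given point, and scale the radius to $10$. Then $\frac1{20}B\subset[-1,1]^2$ and $[-4,4]^2\subset B$.

Comparison with $\psi=0$ shows that the component of $\{f>1/3\}$ containing the origin leaves $(-3,3)^2$. After a rotation, it contains an arc crossing $[0,3]\times[-3,3]$ from left to right.

This arc separates the top of $[0,3]\times[-4,4]$ from its bottom. On each complementary component, compare $f$ with a small multiple of the appropriate function $\sin(\pi z_1/3)\sinh(\pi(4\pm z_2)/3)$. For small $\delta$, this gives $f\ge c$ on $\{3/2\}\times[-3,3]$.

Finally, compare on $[-2,3/2]\times[-3,3]$ with a small multiple of $\cos(\pi z_2/6)\sinh(\pi(z_1+2)/6)$, and decrease $\delta$ again. ∎

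## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 3

**Symmetry.** The linear map
$$k\mapsto\Big(\frac{k_1+q_2k_2/4}{d(q)},\ \frac{k_2}{\sqrt{d(q)}}\Big)$$
takes $K_0-q$ onto $K_0$. It is $1/H(q)$ times a map of determinant one, and such maps preserve the Poisson model. Hence $A_0(q,h)=H(q)\,a(h/H(q))$.

**Lower bound.** Tile the plane by squares of side $3h$ with a uniform random shift. On the middle square of side $h$ in each tile, take a maximizer from Lemma 15(i). Extend it, without looking at other points, to a 1-Lipschitz function bounded by $h$ and vanishing on the boundary of the tile. The other points contribute mean zero. Half of the resulting function is admissible, so $a(h)\ge c\sqrt{\log h}$.

**Smoothing.** Let $v$ compete for $A_0(q,h)$. Let $\varrho$ be a standard even mollifier of radius $b\le1$. By (2),
$$(v*\varrho)(z+2be_1)-Cb\le v(z)\le(v*\varrho)(z-2be_1)+Cb.$$
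Move all red points by $-2be_1$ and all blue points by $2be_1$. The new signed measure $\mu'$ has the law of $\mu$. By stationarity, the value of $v$ is at most $I(v)+Cb$, where
$$I(g):=\mathbb E[(\mu'*\varrho)(0)\,g(0)].$$

Let $M\ge4$, $\theta=M^{-1/4}$ and $m=1/(hM)$. Solve
$$(m^2-\theta^2\partial_1^2-\theta^{-2}\partial_2^2)\Phi=\mu'*\varrho.$$
Each of $m\Phi$, $\theta\partial_1\Phi$ and $\theta^{-1}\partial_2\Phi$ is a convolution of $\mu'$ with a kernel whose Fourier transform is bounded by
$$|\hat\varrho(k)|\,(m^2+\theta^2k_1^2+\theta^{-2}k_2^2)^{-1/2}.$$
The kernel has squared $L^2$ norm at most $C\log(hM/b)$. Its supremum is at most $C\int|\hat\varrho||k_1k_2|^{-1/2}\le C/b$.

Integration by parts and Lemma 15(iii) now give, for stationary $g$ with $|g|\le3h$,
$$|I(g)|\le Cb^{-1}\sqrt{\log(hM)}\,\big(M^{-1/4}\|\partial_1g\|_{8/7}+M^{1/4}\|\partial_2g\|_{8/7}+M^{-1}\big).\tag{7}$$
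These norms are taken in the probability space.

**Truncation.** Put $V=v+q\cdot z-z_1$. Then $\partial_1V\le-(\partial_2V)^2/8$. For $M=4,8,16,\dots$, let
$$V_M(z)=\inf_{\tau\ge0}\{V(z+\tau e_1)+M\tau\},\qquad v_M=v+V_M-V.$$
We have $0\le V-V_M\le2h$ and $V_M\uparrow V$. Inequality (2) is preserved by infima of translates, so
$$-M\le\partial_1V_M\le-(\partial_2V_M)^2/8.$$
The derivative $\partial_1V_M$ has mean $q_1-1$ and equals $-M$ almost everywhere on $\{V_M<V\}$. This set therefore has density at most $2/M$.

The gradient of $g_M=V_{2M}-V_M$ vanishes almost everywhere off that set. Thus
$$\|\partial_1g_M\|_{8/7}\le CM^{1/8},\qquad\|\partial_2g_M\|_{8/7}\le CM^{-3/8}.$$
Summing (7) over $M,2M,4M,\dots$ yields
$$|I(v)-I(v_M)|\le Cb^{-1}M^{-1/9}\sqrt{\log h}.$$
Take $b=1$ and $M=4$, and apply (7) to $v_4$, whose gradient is bounded. This proves $a(h)\le C\sqrt{\log h}$.

Finally, take $b=\epsilon^{1/72}$ and $M\asymp\epsilon^{-1/4}$. Since $d$ is concave and $d(q)\ge1/2$, the function $(1-\epsilon M^2)\,v_M*\varrho$ competes for $A_\epsilon(q,h)$ with the points of $\mu'$. Its value is $(1-\epsilon M^2)I(v_M)$. Therefore
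$$A_0(q,h)-C\epsilon^{1/72}\sqrt{\log h}\le A_\epsilon(q,h)\le A_0(q,h).\qquad∎$$

### B.2 Proof of Lemma 6

Translate $B^\pm$ to the origin. Rescale positions and heights by the same factor, so that the radius is $2$. Subtract constants to obtain functions $v^\pm$ with $v^\pm(0)=0$. Put $\Lambda=q_0/5$. After multiplying $\eta$ by a constant, (3) gives
$$v^+(z)-v^-(z')\le\Lambda|z_2-z_2'|+\eta.$$
The rounding of the frame is absorbed in $\eta$. Assume that (i) is false, so that (5) is available.

With $z$ ranging over $[-1,1]^2$, define
$$\alpha^+(\sigma)=\max_z\{v^+(z)-100\eta z_1^2-2\Lambda|z_2-\sigma|\},$$
$$\alpha^-(\sigma)=\min_z\{v^-(z)+100\eta z_1^2+2\Lambda|z_2-\sigma|\}.$$
Both are $2\Lambda$-Lipschitz, and $\alpha^+(0)\ge0\ge\alpha^-(0)$. Moreover,
$$v^+(z)-2\Lambda|z_2-\sigma|\le\alpha^-(\sigma)+\eta,\tag{8}$$
so $\alpha^+\le\alpha^-+\eta$. For $|\sigma|\le1/20$, comparison with $z=0$ shows that an extremizer satisfies $|z_2-\sigma|\le3|\sigma|+\eta/\Lambda\le1/2$.

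Let $\rho\le1/20$ be maximal such that $\alpha^--\alpha^+\le50\eta$ on $[-\rho,\rho]$. Let $l^\pm$ be the chords of $\alpha^\pm$ on this interval. We claim that, on the interval,
$$\alpha^+\le l^++2\eta,\qquad\alpha^-\ge l^--2\eta.\tag{9}$$

Let $F(\sigma)=\alpha^+(\sigma)-l^+(\sigma)+100\eta(\sigma^2-\rho^2)$ attain its maximum $m$ at $\sigma^*$. Let $z^*$ be a maximizer for $\alpha^+(\sigma^*)$, and put $\tau=z_2^*-\sigma^*$. On $[-1,1]\times[\tau-\rho,\tau+\rho]$, consider
$$\Phi(z)=v^+(z)-2\Lambda|\tau|-l^+(z_2-\tau)-100\eta\big(z_1^2-(z_2-\tau)^2+\rho^2\big).$$
We have $\Phi(z)\le F(z_2-\tau)$ and $\Phi(z^*)=m$. Thus $\Phi\le0$ on the horizontal sides. By (8), $\Phi\le m-49\eta$ on the vertical sides.

The quadratic term is harmonic and bounded by $2500\eta$ on the disc of radius $4$. Since $\delta\le10^{-4}$, (5) gives $m\le\max(0,m-49\eta)+\eta$. Hence $m\le\eta$. This proves the first half of (9), and the second is symmetric.

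If $\rho<1/20$, then $\alpha^--\alpha^+$ equals $50\eta$ at one endpoint and is at least $-\eta$ at the other. By (9), it is positive at zero, which is impossible. So $\rho=1/20$.

Also $l^+(0)\le l^-(0)+\eta\le3\eta$. Writing $q_2$ for the slope of $l^+$, we obtain
$$q_2z_2+105\eta-v^+(z)\ge0\qquad(|z|\le1/20).$$
Divide this function by $200\eta/c_H$. Its value at zero is then below $c_H$. By (5) and Lemma 16, it is below $1/2$ for $|z|\le1/400$. This is (ii). ∎

### B.3 Proof of Proposition 8

Let $c_\epsilon$ be the support function of $K_\epsilon$. An edge with red end $z$ and blue end $z'$ is *tight* for an admissible $w$ if $w(z)-w(z')=c_\epsilon(z-z')$. In that case, for every admissible $w'$,
$$w-w'\text{ is nondecreasing along the edge from blue to red.}\tag{10}$$

**Lemma 17.** Let $|q|\le1/8$, let $h$ be large, and let $\tilde\kappa=\kappa(h)+\epsilon^{1/72}$ be small. There are a function $v$ and a partial matching, jointly stationary with the Poisson points, with these properties.

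(i) The function $q\cdot z+v$ is admissible and $|v|\le h$. All edges are tight for it and have length at most $8h$.

(ii) Let $j$ be the mean sum per unit area of the edge vectors, red minus blue. Let $U$ be the intensity of unmatched points. Then
$$j=-a(h)\big(\nabla H(q)+O(\sqrt{\tilde\kappa})\big),\qquad U\le Ca(h)\tilde\kappa/h.$$

**Proof.** On a large torus, minimize the cost of a partial matching. An edge vector $\Delta$ costs $c_\epsilon(\Delta)-q\cdot\Delta\ge|\Delta|/4$, and an unmatched point costs $h$. By the triangle inequality, this is a minimum-cost flow problem with one extra node at distance $h$ from all points.

Linear programming duality gives $v$ on the points, with tight edges. It equals $h$ at unmatched red points and $-h$ at unmatched blue points. Extend it by the usual infimum formula and truncate to $[-h,h]$. This gives (i).

Apply a uniform translation and take a subsequential limit as the torus grows. The functions are bounded and equi-Lipschitz, and the edges have bounded length, so these properties pass to the limit.

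Couple any competitor for $A_\epsilon(q',h')$ with this matching, conditionally independently given the points. Summing over edges and unmatched points bounds its value by $\bar c-q'\cdot j+h'U$, where $\bar c$ is the mean $c_\epsilon$-cost per unit area. For $(v,q,h)$ there is equality. Thus
$$A_\epsilon(q',h')\le A_\epsilon(q,h)-j\cdot(q'-q)+U(h'-h).$$
By Theorem 3, $A_\epsilon(q',h')=a(h)(H(q')+O(\tilde\kappa))$ for $|q'|\le1/4$ and $h/2\le h'\le h$. Take $|q'-q|=\sqrt{\tilde\kappa}$ and $h'=h$ to estimate $j$. Take $q'=q$ and $h'=h/2$ to estimate $U$. ∎

**Proof of Proposition 8.** The map $w(z)\mapsto-w(-z)$ preserves admissibility. Reflecting the points and exchanging colors therefore reduces $Z^-$ to $Z^+$. Write $a=a(h)$.

*Construction.* In the eigenbasis of $\mathbf A$, the function $P$ is a sum of two quadratics in one variable. Interpolate each linearly with mesh $\beta r$. The sum is affine on each square of a grid, whose sides we call *creases*. It has the form $\operatorname{ext}_i\operatorname{ext}_k l_{ik}$ with $l_{ik}$ affine. Each "ext" is a maximum for a positive eigenvalue and a minimum for a negative one.

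Apply Lemma 17 to each gradient $\nabla l_{ik}$, conditionally independently given the points. We obtain functions $w_{ik}=l_{ik}+v_{ik}$ and matchings $\mathcal M_{ik}$. Add negligible generic constants, so that almost surely no two functions agree at a Poisson point. Then
$$w=\operatorname{ext}_i\operatorname{ext}_k w_{ik}$$
is admissible, and $|w-P|\le C\beta^2sr\le\gamma sr$ on $B$.

Label each point by the index that realizes $w$ there. The square with this index is within distance $b=C_\gamma h/(\beta s)=C_\gamma\beta^3r$ of the point. Keep an edge of $\mathcal M_{ik}$ if both ends have label $(i,k)$. All kept edges are tight for $w$.

Let $\sigma=\sigma^+-\sigma^-$ count the remaining red points minus the remaining blue points. Let $g$ be as in Definition 7. If $g>0$ at the red end of a kept edge, then (10) shows that the edge stays in $B$ and that $g$ is at least as large at its blue end. Consequently
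$$Z^+\le\sup_g\sigma(g)\le\sigma(f^-)+\sigma^+(f^+-f^-).\tag{11}$$

*One interface.* Consider two squares that share a side or a corner, and call their indices $1,2$. Let
$$E=\{w_1>w_2\},\qquad E_0=\{l_1>l_2\},$$
and let $\mathbf n$ be the inner unit normal of the half-plane $E_0$. The two sets differ only within distance $b$ of $\partial E_0$. Their joint law with the matchings is stationary along this line.

By (10), an edge of $\mathcal M_1$ with exactly one end in $E$ has its red end there. For $\mathcal M_2$, it is the blue end. Let $n_1,n_2$ be the mean numbers of these crossing edges per unit length.

Compute the mean of $\mu(\mathbf 1_E-\mathbf 1_{E_0})$ per unit length using each matching in turn. The results are
$$n_1-j_1\cdot\mathbf n+O(U_1b)\qquad\text{and}\qquad-n_2-j_2\cdot\mathbf n+O(U_2b).$$
By (6) and Lemma 17, it follows that
$$n_1+n_2=a\big(\nabla H(\nabla l_2)-\nabla H(\nabla l_1)\big)\cdot\mathbf n+O_\gamma(\beta^3as).$$
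This is always $O(\beta as)$. Across a crease belonging to an eigenvalue $\alpha$, it equals
$$\beta as\big(\tfrac3{16}|\alpha|+O(q_0)+O_\gamma(\beta^2)\big).$$

*Counting.* A point is left over for one of two reasons. It may be unmatched in the matching of its own label. Such points have intensity $O(\beta^2as/r)$. Otherwise the label changes along its edge, which is then a crossing edge for a neighboring index.

Within distance $Cb$ of a grid vertex, the expected number of crossing edges is $O(b\beta as)$. Over all $O(\beta^{-2})$ vertices, this totals $O_\gamma(\beta^2asr)$.

Away from vertices, each edge crossing an interface leaves exactly one point over. That point is red if locally $w=\max(w_1,w_2)$, and blue if $w=\min(w_1,w_2)$.

A square $Q$ of the bracket grid contains length $\gamma^2r\beta^{-1}(1+O_\gamma(\beta))$ of each family of creases. Hence
$$\mathbb E\sigma(Q)=asr\gamma^2\big(\tfrac3{16}\operatorname{tr}\mathbf A+O(q_0)+O_\gamma(\beta)\big),\qquad\mathbb E\sigma^+(Q)\le Casr\gamma^2.$$
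Insert these estimates into (11), with $\beta$ small in terms of $\gamma$. ∎

### B.4 Proof of Proposition 10

Say that a probe *fails strongly* if it fails with threshold $2\gamma sr\sqrt{\log r}$. We prove the following.

**Claim.** Let $(B,q,s)$ be irregular, with $|q|\le q_0/2+C_0s$. Then, in the same frame, there is a probe $(B',q',s')$ with $3B'\subset3B$ and $cr\le r'\le r$ for which one of the following holds:

- it fails strongly, and $s'\ge cs$;
- it is irregular, $2s\le s'\le s_1$, and $|q'|\le q_0/2+C_0s'$.

The constant $c$ will not depend on $\gamma$ or $\beta$. Iteration of the claim must end in the first alternative. This shows that an irregular standard probe is bad, if $C_1$ is large. If points were added as in the proposition, a strong failure in the enlarged configuration implies a failure in the original one. So the claim proves both assertions.

*An obstacle problem.* By symmetry, suppose that the upper barrier is missing for some $\psi\in\mathcal H(B)$. Put
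$$\varphi^-=q\cdot z+sr\big(\psi-\delta|\zeta|^2/2\big),\qquad\varphi^+=\varphi^-+\delta sr/2.$$
Maximize $\mu(W\mathbf 1_{\frac32B})$ over admissible $W$ with $\varphi^-\le W\le\varphi^+$ on $\frac32B$. The maximizers form a compact set closed under maxima. Let $W$ be the largest.

If $W<\varphi^+$ on $B$, then $W$ is an upper barrier. Indeed, for $g$ as in Definition 5 and small $\tau>0$, the function $W+\tau g$ is feasible and is not a maximizer. Hence $W$ touches $\varphi^+$ at some $z_*\in B$. Define
$$f=\frac{\varphi^+-W}{\delta sr/2}\in[0,1],\qquad f(z_*)=0.$$

*A criterion for failure.* Let $\rho=\delta/(100C_0)$, and let $B'$ have center $z_*$ and radius $r'=\rho r$. Put $s'=\rho s$ and $q'=\nabla\varphi^+(z_*)$. For every $c_1>0$, we show that there is $\omega(c_1)>0$ such that $(B',q',s')$ fails strongly whenever $\gamma\le\omega(c_1)$ and:

(a) $f\le\rho^2/100$ on a disc of radius $c_1r$ inside $\frac14B'$;

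(b) the average oscillation of $f$ over the bracket squares of $B'$ is at most $\omega(c_1)$.

Let $P$ be the quadratic Taylor polynomial of $\varphi^+$ at $z_*$, plus
$$\frac{\delta s}{4r}\big(|z-z_*|^2-r'^2/2\big).$$
Its matrix for the probe $(B',q',s')$ has trace $-\delta$. The Taylor error on $B'$ is at most $\delta s'r'/100$. Thus $W-P\le-\delta s'r'/10$ on $\partial B'$, while $W-P\ge\delta s'r'/11$ on the disc in (a). Also $P\ge\varphi^+-\delta s'r'/7$ on $B'$.

Replace the matrix by a nearest one in our finite set. For every $w$ allowed in $Z^+$, the function $g=(W-w)_+/(s'r')$ vanishes on $\partial B'$, and $W-s'r'g$ is feasible. So $\mu(g)\ge0$.

All these functions $g$ are within $C\gamma$ of one another. By (a) and (b), they lie in a single bracket with
$$\int f^-\ge c\,c_1^2,\qquad\int(f^+-f^-)\le C\omega(c_1).$$
For this bracket, $Z^+\ge0$.

Choose $q_0$ so that the term $Cq_0$ in Proposition 8 is at most $\delta/16$. If (6) holds and $\omega(c_1)$ is small enough, Proposition 8 and Theorem 3 give $\mathbb EZ^+\le-2\gamma s'r'\sqrt{\log r'}$. This proves the criterion.

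*Small slopes.* Assume that the second alternative of the claim does not occur. Put
$$\rho_k=\rho\,30^{-k},\qquad o_k=(1-c_H)^k,\qquad h_k=\delta sr\,o_k/2.$$
We show inductively that $f$ has oscillation at most $o_k$ on every disc of radius $\rho_kr$ centered in $2B'$. This is clear for $k=0$.

On such a disc, both obstacles are within $\delta h_k$ of affine functions with a common gradient $q''$, where $|q''-q|\le C_0s/2$. The slope $s''=h_k/(\rho_kr)$ is at least $2s$. As long as $k$ is bounded and $s''\le s_1$, the corresponding probe is regular.

Then $(W-q''\cdot z)/h_k$ is $4\delta$-harmonic on the disc. To see this, suppose $W\le\varphi$ on $\partial S$, where $\varphi$ is $q''\cdot z+h_k\psi'$ plus a constant, and $\psi'$ is an allowed harmonic function. The classical maximum principle gives $\varphi^-\le\varphi+2\delta h_k$ on $S$. Choose an upper barrier $W'$ between $\varphi+2\delta h_k$ and $\varphi+4\delta h_k$. Lowering $W$ to $\min(W,W')$ on $S$ is feasible, so the argument for (5) gives $W\le W'$ on $S$. The lower comparison is symmetric.

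Therefore $(f-\min f)/o_k$ is $10\delta$-harmonic and takes values in $[0,1]$. Apply Lemma 16 to this function or to one minus it. This completes the induction step.

A fixed number of steps gives (a) with an absolute $c_1$. A further fixed number gives (b), once $\gamma$ is small. All these steps have $s''\le s_1$ if $s\le s_0$, for a suitable absolute $s_0>0$.

*Large slopes.* Let $s>s_0$. By (2),
$$f(z')\le f(z)+C|z-z'|/r\qquad\text{if }|z_2-z_2'|\le z_1-z_1',$$
where $C$ depends on $s_0$. Taking $z=z_*$ gives (a) with another absolute $c_1$.

Along a row of bracket squares, the supremum of $f$ on square $i$ is at most its infimum on square $i+2$ plus $C\gamma$. The oscillations in each row thus have sum at most $C$, by telescoping. Their average over $B'$ is $O(\gamma)$, which gives (b) for small $\gamma$. ∎

### B.5 Proof of Theorem 11

Write $t_i=\lfloor\log r_i\rfloor$. For each bad probe, choose a failing probe as in Definition 9, and mark its parameters with primes. Fix the depth $m$. Since $s_i\le C2^{-m}s_i'$, it suffices to bound $\sum s_i'$ by $Cm$ times the desired quantity. Note that $\log r_i'=t_i+O(m)$.

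*Failures of (6).* The original probes are standard, so $\epsilon_i^{1/72}=o(s_i'^2)$. Thus $s_i'^2\le C\kappa(h_i')$, where
$$\log h_i'=t_i+\log s_i'+O(m).$$
Let $\kappa_n$ be the supremum of $\kappa$ on $[2^n,2^{n+1}]$. Among the indices with $h_i'$ in this interval, each dyadic range of $s_i'$ occurs $O(m)$ times, because the $t_i$ are distinct. These indices contribute at most $Cm\sqrt{\kappa_n}$.

There are $O(k_1)$ relevant values of $n$. Since $a$ is nondecreasing, telescoping and Theorem 3 give $\sum_n\kappa_n\le C\log T$. By Cauchy–Schwarz, the total contribution is at most $Cm\sqrt{k_1\log T}$.

*Large statistics.* Fix a list of $n$ statistics $Z_i$ that could arise from a subsequence of a chain at depth $m$. Put $w_i=s_i'\sqrt{t_i}$. The area of $B_i'\cap B_k'$ is at most $\pi\min(r_i',r_k')^2$. Since the $t_i$ are distinct, Schur's test gives
$$\Big\|\sum_i\frac{w_i}{r_i'}\mathbf 1_{B_i'}\Big\|_2^2\le Cm\sum_iw_i^2.$$
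The supremum of this function is $o(1)$. Apply Lemma 15(ii) to $(c/m)\sum_iw_iZ_i/r_i'$ with $c$ small. The probability that all $Z_i$ exceed their thresholds is at most $\exp(-c'\sum_iw_i^2/m)$.

By (4) and the triangle inequality, there are at most $\exp(C_Ak_1+Cn\log T)$ such lists. Take a union bound over the lists, $n$ and $m$. With probability at least $1-e^{-y}$, every list whose statistics all exceed their thresholds satisfies
$$\sum_iw_i^2\le C_2m(y+n\log T),$$
where $C_2$ depends on $A$.

The indices with $w_i^2\le2C_2m\log T$ contribute at most $C\sqrt{mk_1\log T}$ to $\sum s_i'$. Apply the last display to the remaining indices. It gives $\sum w_i^2\le2C_2my$, and hence
$$\sum s_i'\le\Big(\sum w_i^2\sum t_i^{-1}\Big)^{1/2}\le C\sqrt{my\log(ek_1/k_0)}.\qquad∎$$

### B.6 Proof of Theorem 12

We add points inside one small box to create a pair of very small deficit. We then show that the enlarged configuration must contain many such pairs. These force a long edge in the original matching.

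Put $\vartheta=10^{-4}$ and
$$t_0=T^{1/2+\vartheta},\quad t_1=T^{1/2+2\vartheta},\quad R=e^{t_1},\quad\epsilon_0=T^{-1/10},\quad\nu=c_0\sqrt{T/\log T},$$
where $c_0$ is small. Choose $N^{1-o(1)}$ disjoint boxes of side $10R$. Fix a measurable choice of potential for each unordered configuration. Pick one box uniformly at random. Its points are within total variation distance $o(1)$ of the Poisson model.

**Step 1: the first addition.** Take the center of the box as origin. Add $m_0=\lceil RT^{0.37}\rceil$ uniform red points in the disc $|x|\le\epsilon_0R/4$. Add as many uniform blue points in a congruent disc at distance $2R$. Let $u$ be the new potential.

Suppose every pair $(0,y)$ with $|y|=R$ has deficit greater than $\epsilon_0$. On $|x|\le R$, set
$$g(x)=\big(u(0)+\epsilon_0R-|x|-u(x)\big)_+.$$
This function is 2-Lipschitz and vanishes on the boundary, and $u+g$ is 1-Lipschitz.

The added points contribute at least $m_0\epsilon_0R/2\ge R^2T^{0.27}/2$ to $\mu(g)$. By Lemma 15(i), with high probability the original points contribute at least $-R^2T^{0.26}$. This contradicts optimality.

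So with high probability there is a pair of length $R$ and deficit at most $\epsilon_0$. Subdivide it to a length in $[R/(2T),R/T]$.

**Step 2: descending through the scales.** Suppose the current pair has length $\ell\ge e^{t_0}$ and deficit at most $\epsilon$. Put $\eta=\nu/\log\ell$. Then $T^{-3\vartheta}\le\eta\le T^{-\vartheta}$, so probes of slope $\asymp\eta$ below are standard. Take $B^\pm$ as in Lemma 6, and apply the first case that holds.

*Case 1.* Some $(x,y)\in B^+\times B^-$ has $G_\epsilon(x,y)\ge\eta\epsilon\ell$. Pass to this pair, and replace $\epsilon$ by $(1-\eta/2)\epsilon$.

*Case 2.* Some standard probe within distance $C$ of $B^+$, with slope in $[\eta,C\eta]$, is bad for the *original* configuration. Keep the pair and $\epsilon$. Here $C$ is large enough to cover all probes used in Case 3.

*Case 3.* Add points as described below to obtain a pair of length $\asymp\ell$ and deficit at most $(1-\eta/2)\epsilon$. Replace $\epsilon$ by this number.

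After any of the three cases, subdivide to a length in $[\ell/(2M),\ell/M]$, where $M$ is a large constant. Stop when $\log\ell<t_0$. The total change in $\log\epsilon$ is $O(\nu\log T)=o(t_0)$. Thus the radii satisfy $\log r\sim\log\ell$ throughout.

An addition in Case 3 is attached to a probe $(B,q,s)$. It consists of $m=\lceil10C_3sr\sqrt{\log r}\rceil$ uniform red points in $Q^+$ and $m$ uniform blue points in $Q^-$. The constant $C_3$ is specified below.

Draw these points in advance, independently for all $e^{O(T)}$ probes in the box. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, the following hold simultaneously with high probability.

- Every set of $m$ points added in a region $Q$ has at most $2m|E|/|Q|+T^2$ points in each cell $E$.
- In each addition of Case 3, pairing the two colors in the order of $z_2$ gives $|\Delta_2|\le r/T$ for all pairs.

The densities of successive additions increase geometrically. Hence the earlier additions put at most
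$$CM^{-1}\eta r'\sqrt{\log r}+r'T^{-0.4}+T^3$$
points in a cell of radius $r'\in[T^{-C}r,Cr]$, where $r\asymp\ell/\lambda$ is the current radius. The middle term accounts for Step 1. For large $M$, Proposition 10 applies to the current configuration.

In Case 3, Lemma 6 therefore gives a cell $B$ of radius $r$ on which $|v-\Lambda_0|\le sr/100$, for some $100\eta\le s\le C\eta$. Use the probe $(B,\nabla\Lambda_0,s)$, which does not fail in the original configuration. Apply Proposition 8 to $Z^-$ with $\mathbf A=-2I$ and the widest bracket. We obtain an admissible $w$ within $\gamma sr$ of
$$\Lambda_0+sr\big(\tfrac12-|\zeta|^2\big)$$
such that $g=(w-v)_+/(sr)$ satisfies
$$\mu(g)\ge-C_3sr\sqrt{\log r}.$$
Here $C_3\ge1$ is absolute. The function $g$ vanishes on $\partial B$ and on $Q^-$, and $g\ge0.4$ on $Q^+$.

Make the addition. Let $\chi$ be its signed measure, and let $v'$ represent the new potential. Compare $v'$ with $v+srg$ in the new configuration, and with $v$ in the previous one. This yields
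$$\chi(v')\ge\chi(v)+sr(\mu+\chi)(g)\ge(-0.1+0.4-0.1)\,msr.$$
Some added pair thus has $v'(z)-v'(z')\ge sr/5$, with $0.8r\le\Delta_1\le r$ and $|\Delta_2|\le r/T$. By (3), its deficit is at most $(1-s/20)\epsilon$. This justifies Case 3.

The sum of $\eta$ over all steps is at least $c\nu\log(t_1/t_0)\ge c\sqrt{T\log T}$. The probes in Case 2 form a chain. Apply Theorem 11 with $k_0=t_0/2$ and $k_1=y=2t_1$. With high probability, these steps account for only $O(\sqrt{t_1\log T})=o(\sqrt T)$ of the sum.

Put $\epsilon_*=\exp(-c\sqrt{T\log T})$ with $c$ small. Call a box *marked* if its middle half contains a pair of length at least $e^{t_0/2}$ and deficit at most $\epsilon_*$. With high probability, the chosen box is marked in the final configuration.

**Step 3: many boxes are marked.** Add $m$ uniform points in $Q$ to $n\ge N$ uniform points in the domain. Suppose the resulting set has $k$ points in $Q$. Its density relative to $n+m$ uniform points is
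$$\binom km\binom{n+m}m^{-1}\Big(\frac N{|Q|}\Big)^m\le\Big(\frac k{|Q|}\Big)^m.$$
When $k\le|Q|+3m$, this is at most $\exp(3m^2/|Q|)$.

With high probability, all our additions satisfy this count condition. For Step 1, use Chebyshev's inequality. For Case 3, use the two counting statistics and the bound on earlier additions. Moreover, for small $c_0$,
$$\sum\frac{3m^2}{|Q|}\le CT^{0.94}+C\nu^2\sum\frac1{\log\ell}\le T/5.$$

Fix a box and a possible sequence of additions, and carry them out regardless of the potentials. Restrict to the event that all count conditions hold. By induction over the additions, the resulting law is at most $N^{1/5}$ times the uniform law with $N+m'$ points of each color. Here $m'\le N^{o(1)}$ is the total number added per color.

By (4), each box has at most $\exp(Ct_1\log T)=N^{o(1)}$ possible sequences. Under each uniform law,
$$\sum_{\text{boxes }S}\mathbb P\{S\text{ is marked and fewer than }\sqrt N\text{ boxes are marked}\}\le\sqrt N.$$
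Sum over sequences and over $m'$, and average over the chosen box. The probability that our construction succeeds but leaves fewer than $\sqrt N$ marked boxes is at most $N^{1/5+1/2-1+o(1)}=o(1)$.

**Step 4: returning to the original matching.** Let $\mu,u$ belong to the original configuration. Let $\chi$ be the signed measure of all additions, and let $u'$ be the final potential. An original edge $(x,y)$ has nonnegative *slack* $|x-y|-u'(x)+u'(y)$. The total slack is
$$\mu(u)-\mu(u')\le\chi(u')-\chi(u)\le Cm'R=N^{o(1)}.\tag{12}$$
Put $L=\epsilon_*^{-1/20}$. Suppose that all original edges have length at most $L$. We show that each marked box then carries slack at least one, contradicting (12).

Take an $L^{-3}$-net of directions. For a direction $e'$ in the net, call an original red point $x$ *isolated* if no original blue point $y$ satisfies
$$|x-y|\le L,\qquad|(x-y)\cdot e'^\perp|\le4L^{-2}.$$
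In the Poisson model, a unit square contains an isolated point with probability at least $1/2$. These events have range of dependence $O(L)$.

Consider a lattice square of side $\lceil L^{20}\rceil$. Hoeffding's inequality on $O(L^2)$ sublattices shows that a quarter of its unit squares contain isolated points, except with probability $CL^2e^{-cL^{38}}$. This is smaller than every power of $1/N$. So with high probability it holds for all such squares and directions, also after conditioning on $N$ points of each color.

In a marked box, subdivide to a pair of length $\ell\in[\epsilon_*^{-3},2\epsilon_*^{-3}]$, with direction $e$. Take the rectangle of width $\epsilon_*\ell$ around it. By the Lipschitz property, the nonnegative function $1-\partial_eu'$ has average at most $3\epsilon_*$ there. Define
$$J(x)=L-u'(x+Le)+u'(x)=\int_0^L\big(1-\partial_eu'(x+\tau e)\big)\,d\tau.$$
For some lattice square of side $\lceil L^{20}\rceil$ in the rectangle, the average of $J$ over its unit neighborhood is at most $CL^{-19}$.

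The function $J$ is nonnegative and 2-Lipschitz. Each unit square containing a point with $J\ge L^{-5}$ therefore accounts for at least $cL^{-15}$ of its integral. Such squares form a fraction $O(L^{-4})$. Hence at least $cL^{40}$ red points have $J<L^{-5}$ and are isolated for the net direction nearest to $e$.

Let $x$ be one of them, let $y$ be its partner, and put $p=x-y$. If this edge had slack below $L^{-5}$, then
$$|Le+p|\ge u'(x+Le)-u'(y)\ge L+|p|-2L^{-5}.$$
Squaring and using $|p|\le L$ gives $|p|-p\cdot e\le4L^{-5}$, and so $|p\cdot e^\perp|\le\sqrt8\,L^{-2}$. This contradicts isolation.

Each marked box thus carries slack at least $cL^{35}\ge1$. It follows that $L_N>L$ with high probability. ∎

### B.7 Proof of Theorem 13

A *state* consists of a level $\epsilon\le T^{-400}$ and a pair $(x_0,y_0)$ of length $\ell$ with gain $G=G_\epsilon(x_0,y_0)>0$. Put
$$s=G/(\epsilon\ell)\in(0,1],\qquad r=\ell\epsilon^{1/4}.$$
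The potential is periodic, so its oscillation is at most $\sqrt{N/2}$. Every state therefore has $\ell\le\sqrt N$.

*A local alternative.* Let $\theta>0$ be a small constant, and assume $3\theta s\ge1/T$. Put
$$\epsilon'=\epsilon\big(1-(1+\theta)s/2\big)\in[\epsilon/3,\epsilon],$$
and take $B^\pm$ from Lemma 6 at level $\epsilon'$. We claim that one of the following holds:

(a) some $(x,y)\in B^+\times B^-$ has $G_\epsilon(x,y)>(1+\theta)G\sqrt{|x-y|/\ell}$;

(b) a standard probe within distance $C$ of $B^+$, with slope $\asymp s$, is bad.

If (a) is false, then with $\rho=|x-y|/\ell$,
$$G_{\epsilon'}(x,y)\le(1+\theta)G\big(\sqrt\rho-\rho/2\big)\le(1+\theta)G/2.\tag{13}$$
Since $G_{\epsilon'}(x_0,y_0)=(1-\theta)G/2$, Lemma 6 applies with $\eta=3\theta s$.

If (b) is also false, Proposition 10 leaves only conclusion (ii) of that lemma. It gives
$$G_{\epsilon'}(x_0+c\ell e,y_0)\ge G/2-C\theta G,$$
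with $c,C$ independent of $\theta$. But $\sqrt{1+c}-(1+c)/2<1/2$. For small $\theta$, this contradicts (13).

*The iteration.* Suppose $L_N>e^t$. Subdivide a longest edge to a length in $[e^t,2e^t]$, and start at level $\epsilon=e^{-t}$. Then $s=1$ and $r\ge e^{3t/4}$.

If $3\theta s\ge1/T$ and (a) holds, pass to the new pair at the same level. This multiplies $s\sqrt r$ by at least $1+\theta$.

Otherwise, keep the pair and *raise* the level to $(1+s)\epsilon$. This doubles the gain and multiplies $s\sqrt r$ by $2(1+s)^{-7/8}\ge2^{1/8}$.

Since $s\le1$, every state has $r\ge e^{3t/4}$. Since $s\sqrt r\le N$, the level must exceed $T^{-400}$ after $O(T)$ steps, and we stop there. Therefore
$$\sum_{\text{raises}}s\ge t-400\log T.\tag{14}$$

The raises with $3\theta s<1/T$ contribute $O(1)$. Every other raise comes with a bad probe of radius $\asymp r$ and slope $\asymp s$.

Among probes whose log-radii have the same integer part, the sum of the slopes is at most $C$ times the largest. This is because $s\sqrt r$ grows geometrically. Keep a largest one for each integer.

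The cells of consecutive states are within bounded distance of each other. The kept probes thus form a chain with $k_0=t/2$, $k_1=T$ and an absolute constant $A$. By (14), its slopes have sum at least $ct$.

Apply Theorem 11 with $y=c't^2/\log(eT/t)$ and $c'$ small. If the constant $C$ in Theorem 13 is large enough, then $y\ge4T$, and such a chain has Poisson probability at most $e^{-y}$.

Conditioning on exactly $N$ points of each color multiplies this probability by at most $CN$. Hence $\mathbb P\{L_N>e^t\}\le e^{-y/2}$. ∎
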